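# Subspace Selection: Conditionally Tight Running Times for Zero-Radius Hidden Clusters and Integer Hidden Cluster Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how far the two search tree algorithms for subspace selection in Froese's thesis [Fro12] can be improved. In both problems, at most $t$ of the $d$ dimensions of a dataset may be deleted in order to reveal a clustering.

In Hidden Clusters with radius zero, at most $\ell$ distinct points may remain. Over any alphabet, we solve this problem in $\ell^{O(\ell)}d^{(\omega/3+\varepsilon)\ell}$ time for every $\varepsilon>0$, up to polynomial factors. Here $\omega$ is the matrix multiplication exponent, and the exponent of $d$ drops from $\ell-1$ to $0.791\ell$. The coefficient $\omega/3$ is optimal under the Clique hypothesis. In contrast, the exponent $t$ in the known running time $\ell^t$ cannot be lowered by any constant factor, unless CNF-SAT with unbounded clause width can be solved exponentially faster than by exhaustive search.

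For $L_p$-Hidden Cluster Graph with integer coordinates and radius $r$, we improve the running time from $(2^pr)^t$ to $(r+1)^t$. Under the same assumption on CNF-SAT, this base is optimal for every integer $r\ge1$. All lower bounds hold for binary data.

## 1 Introduction

Picture the keeper of a seed bank who has recorded hundreds of traits for each of her samples. Her new cabinet has only twenty drawers. Every drawer gets a label listing some of the traits, the same ones throughout the cabinet, and a label must be correct for all samples in its drawer. She wants to give up as few traits as possible. She could try out the traits to drop, or she could try out the traits that tell the drawers apart. How much of this searching can she avoid?

Her task is a *subspace selection* problem in the framework of Charikar et al. [CGK+00]. Froese [Fro12] studied two such problems from the parameterized point of view and solved each by a search tree. We improve both algorithms and prove conditional lower bounds that match in the exponent. For the keeper, the two ways of searching behave differently: the second can be accelerated by matrix multiplication, whereas the first is as hard as CNF-SAT.

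### 1.1 Subspace Selection: Two Problems

Throughout, $K\subseteq[d]:=\{1,\dots,d\}$ is a set of retained dimensions, $S_{|K}$ is the set of projections of the points of $S$ onto $K$, and $t:=d-k$.

> **Zero-Radius Hidden Clusters**
> **Input:** A set $S\subseteq\Sigma^d$ of $n$ points and integers $\ell\ge1$ and $0\le k\le d$.
> **Question:** Is there a set $K\subseteq[d]$ with $|K|\ge k$ and $|S_{|K}|\le\ell$?

The case $\Sigma=\{0,1\}$ is called Binary Hidden Clusters. In the second problem, the number of clusters is not prescribed. Fix an integer $p\ge1$ and let $\operatorname{dist}_K(x,y):=\sum_{j\in K}|x_j-y_j|^p$.

> **Integer $L_p$-Hidden Cluster Graph**
> **Input:** A set $S\subseteq\mathbb Z^d$ of $n$ points and integers $r\ge1$ and $0\le k\le d$.
> **Question:** Is there a set $K\subseteq[d]$ with $|K|\ge k$ such that the graph $G_K$ on $S$, which joins two points if $\operatorname{dist}_K(x,y)\le r$, is a disjoint union of cliques?

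### 1.2 Overview and Results

Section 2 fixes notation and states the two hypotheses. Section 3 treats Zero-Radius Hidden Clusters, and Section 4 treats Integer $L_p$-Hidden Cluster Graph. Table 1.1 lists the results.

**Table 1.1:** Overview of the results, omitting polynomial factors.†

| Problem | Earlier | New algorithm | Excluded, even for binary data |
|---|---|---|---|
| Zero-radius clusters, small $\ell$ | $d^{\ell-1}$ | $\ell^{O(\ell)}d^{(\omega/3+\varepsilon)\ell}$ [Corollary 3.11] | $f(\ell)\,d^{(\omega/3-\varepsilon)\ell}$, under the Clique hypothesis [Proposition 3.1] |
| Zero-radius clusters, small $t$ | $\ell^t$ | $\binom{\ell+t-1}{t}$ [Proposition 3.5] | $f(t)\,\ell^{(1-\varepsilon)t}$, under the CNF-SAT hypothesis [Theorem 3.4] |
| Integer cluster graph, each fixed $r\ge1$ | $(2^pr)^t$ | $(r+1)^t$ [Theorem 4.5] | $(r+1-\varepsilon)^t$, under the CNF-SAT hypothesis [Theorem 4.3] |

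† $\varepsilon>0$ is any constant and $f$ is any function.

The main algorithmic result is Theorem 3.10. A solution may contain exponentially many different dimensions in terms of $\ell$, and its feasibility is not a pairwise condition. Nevertheless, we reduce the problem to clique detection. Unless each retained dimension singles out at most one cluster, some $a$ of them split the instance into independent parts that each miss at least $3a/2$ clusters. Guessing these dimensions costs a factor of $d^{2/3}$ per cluster, which is affordable because $\omega\ge2$.

The main lower bound is Theorem 3.4. Its difficulty is to force one deletion in each of $t$ groups of dimensions while keeping $\ell$ almost linear in the group size. We achieve this with Reed–Solomon codes.

### 1.3 Related Work

The running times $\ell^t$ and $(2^pr)^t$ are Theorems 3.6 and 3.10 of [Fro12]. The bound $d^{\ell-1}$ follows from Lemma 3.5 there, by enumerating discriminating feature sets. Parts of the thesis were published in [FBNS13, FBNS16]. We know of no later improvement of these three bounds.

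Bandyapadhyay et al. [BFGS23] study a generalization of Zero-Radius Hidden Clusters that allows errors. Their algorithm has an exponent depending on $\ell$ and $|\Sigma|$. For Binary Hidden Clusters, they prove W[1]-hardness for $t$ and for $\ell+k$, and exclude $f(\ell)d^{o(\ell)}$ time under the Exponential Time Hypothesis (ETH). These results leave the coefficients in the exponents open.

We use several known ideas.

- Bundling small cliques into vertices is due to Nešetřil and Poljak [NP85].
- Karthik and Manurangsi [KM20] used Reed–Solomon codes to force a closest pair to be bichromatic. Lemma 3.3 extends their idea to $t$ colors. Bukh et al. [BKN21] handle $t$ colors for set intersection by other means. Their universe is about as large as the number of sets, which would square $\ell$ in our reduction.
- Lemma 4.2 is Schuler's width reduction [Sch05, CIP06].
- Grouping Boolean variables into larger domains is standard; see Lampis [Lam20].

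A refutation of ETH has recently been announced [Ope26]. We therefore assume neither ETH nor its strong version for bounded clause width. Subexponential time for 3-SAT carries over to bounded-rank Hitting Set parameterized by the solution size [KPS+26]. It thus also applies to the third search tree of [Fro12], for Distinct Vectors with bounded Hamming distance, which we do not consider here.

## 2 Preliminaries

**Notation.** We write $|I|$ for the length of an instance. In running times of the form $f(\cdot)\,|I|^{O(1)}$, the degree of the polynomial is independent of the parameters. Logarithms have base two. We have $2\le\omega<2.372$ [VXXZ24]. A graph is a disjoint union of cliques if and only if it has no induced three-vertex path $P_3$.

**Classes and Cuts.** Let $X\subseteq S$ be non-empty. The *$K$-classes* of $X$ are the maximal subsets of $X$ whose points agree on $K$, and $c(X,K)$ is their number. A dimension *cuts* a set of points if it is not constant on that set.

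**Hypotheses.** The problem $g$-Clique asks whether a graph on $\nu$ vertices contains a clique on $g$ vertices.

- The *Clique hypothesis* (see [ABV18]) states that there are no $g\ge3$ and $\gamma<\omega/3$ such that $g$-Clique is solvable in $O(\nu^{\gamma g})$ time.
- The *CNF-SAT hypothesis* states that there is no $\delta>0$ such that satisfiability of CNF formulas with $N$ variables and $M$ clauses of arbitrary width is decidable in $2^{(1-\delta)N}(N+M)^{O(1)}$ time.

All our reductions are deterministic. We assume that no clause contains a variable twice.

**Observation 2.1.** *A binary tree in which every root-to-leaf path has at most $a$ left edges and at most $b$ right edges has at most $\binom{a+b}{b}$ leaves.*

*Proof.* Describe each leaf by its word of left and right edges. Extend this word to one with exactly $a$ left and $b$ right edges. No leaf word is a prefix of another, so the extensions are distinct. □

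## 3 Hidden Clusters

We first prove the two lower bounds, both for a binary alphabet. We then give two algorithms, both for arbitrary alphabets. The unit vector of dimension $z$ is denoted by $e_z$.

### 3.1 Hardness for Few Clusters

The first reduction is elementary and similar in spirit to earlier ones [CGK+00, BFGS23]. We include it because we need its exact parameters.

**Proposition 3.1.** *Suppose that Binary Hidden Clusters is solvable in $f(\ell)\,d^{\gamma\ell}|I|^{O(1)}$ time. Then, for every $\varepsilon>0$, there is a $g\ge 3$ such that $g$-Clique is solvable in $O(\nu^{(\gamma+\varepsilon)g})$ time. Under the Clique hypothesis, therefore, $\gamma\ge\omega/3$.*

*Proof.* Given a graph, use its $\nu$ vertices as dimensions. Let $S$ consist of the null vector, all unit vectors, and the vectors $e_u+e_v$ for all non-adjacent pairs $u\ne v$. Then
$$c(S,K)=1+|K|+(\text{number of non-adjacent pairs in }K).$$
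With $k:=g$ and $\ell:=g+1$, the solutions are exactly the $g$-cliques. The instance has size $O(\nu^3)$, so we solve $g$-Clique in $O(\nu^{\gamma(g+1)+O(1)})$ time. Now choose $g$ large. □

### 3.2 Hardness for Few Deletions

We reduce CNF-SAT to Binary Hidden Clusters through the following problem.

> **Minimum Union**
> **Input:** Sets $A(z)\subseteq\Omega$ indexed by $z\in V$, and integers $t\le|V|$ and $U\ge0$.
> **Question:** Is there a set $T\subseteq V$ with $|T|=t$ and $|\bigcup_{z\in T}A(z)|\le U$?

**Lemma 3.2.** *An instance of Minimum Union can be transformed, in time linear in the output size, into an equivalent instance of Binary Hidden Clusters with the same $t$ and with*
$$\ell=|\Omega|(|V|-t+1)+U,\qquad n\le|\Omega|(|V|+1),\qquad d=|V|+2(t+1)|\Omega|.$$

*Proof.* Use $V$ as a set of dimensions. For $u\in\Omega$, let $Z_u:=\{z\in V\mid u\in A(z)\}$ and create two batches of points:
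$$\{e_z\mid z\in Z_u\}\qquad\text{and}\qquad\{\vec0\}\cup\{e_z\mid z\in V\setminus Z_u\}.$$
Give each batch $t+1$ further dimensions, which are 1 on this batch and 0 elsewhere.

After at most $t$ deletions, points of different batches are still distinct. The number of classes therefore depends only on the set $T$ of deleted dimensions in $V$. Deleting more dimensions never increases this number, so we may assume $|T|=t$.

The first batch of $u$ has $|Z_u\setminus T|$ classes, plus one if $T$ meets $Z_u$. The second batch has $1+|V\setminus(Z_u\cup T)|$ classes. Summing over $u$ gives
$$|\Omega|(|V|-t+1)+\Big|\bigcup_{z\in T}A(z)\Big|$$
classes in total. □

Since $\ell$ is roughly $|\Omega||V|$, we need hard instances of Minimum Union with a very small universe.

**Lemma 3.3.** *Fix integers $t,b\ge2$. Let $\varphi$ be a CNF formula with $M\ge1$ clauses and a sufficiently large number $N$ of variables, and let $s:=2^{\lceil N/t\rceil}$. In $s^4(N+M)^{O(1)}$ time, one can compute $N^{O(1)}$ instances of Minimum Union with parameter $t$ and*
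$$|V|\le ts,\qquad|\Omega|=O(Ms^{2/b}),\qquad U=O(Ms),$$
*such that $\varphi$ is satisfiable if and only if one of them is a "yes"-instance. The hidden constants depend only on $t$ and $b$.*

*Proof.* Split the variables into $t$ groups of size at most $\lceil N/t\rceil$. Let $V_i$ be the set of assignments to group $i$, and let $V:=V_1\uplus\dots\uplus V_t$. A *transversal* is a subset of $V$ with exactly one element in each $V_i$. Transversals correspond to assignments of $\varphi$.

*Polynomials.* Choose a prime $q$ with $\lceil s^{1/b}\rceil\le q\le2\lceil s^{1/b}\rceil$. Choose pairwise disjoint sets $E_{ij}=E_{ji}\subseteq\mathbb F_q$ for $1\le i<j\le t$, each of size $m:=\lfloor q/\binom t2\rfloor$. As $N$ is large, $m\ge b$. Let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ of degree less than $b$. Since $|\mathcal P|=q^b\ge s$, we can fix a map $z\mapsto f_z\in\mathcal P$ that is injective on each $V_i$.

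For a pair $i<j$, say that a monic polynomial $h$ of degree $b$ *serves* $f\in\mathcal P$ if $h+f$ has $b$ distinct roots in $E_{ij}$. Each $f$ is served by exactly $\binom mb$ of the $q^b$ choices of $h$. This fraction is at least $\eta:=(bt^2)^{-b}$, since $m\ge q/t^2$.

By averaging, for any subset of $\mathcal P$ some $h$ serves an $\eta$-fraction of it. Greedy selection thus yields a set $H_{ij}$ of $O(N)$ polynomials that together serve all of $\mathcal P$. A greedy step examines $q^{2b}=O(s^2)$ pairs at $m=O(s)$ positions each.

We create one instance for each of the $N^{O(1)}$ ways to choose polynomials $h_{ij}\in H_{ij}$ for all $i<j$.

*Code sets.* For $z\in V_i$, define a subset of $\mathbb F_q^2$ by
$$B(z):=\bigcup_{j>i}\{(x,f_z(x))\mid x\in E_{ij}\}\ \cup\ \bigcup_{j<i}\{(x,f_z(x)+h_{ji}(x))\mid x\in E_{ij}\}.$$
It has $(t-1)m$ elements. We bound the pairwise intersections.

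- If $z\ne z'$ lie in the same $V_i$, then common elements correspond to distinct roots of $f_z-f_{z'}\ne0$. There are at most $b-1$ of them.
- If $z\in V_i$ and $z'\in V_j$ with $i<j$, then common elements correspond to roots of $h_{ij}+f_{z'}-f_z$ in $E_{ij}$. There are at most $b$ of them, with equality exactly when $h_{ij}$ serves $f_{z'}-f_z$.

Let $U_0:=t(t-1)m-b\binom t2$. For every $t$-element set $T\subseteq V$,
$$\Big|\bigcup_{z\in T}B(z)\Big|\ \ge\ t(t-1)m-\sum_{\{z,z'\}\subseteq T}|B(z)\cap B(z')|\ \ge\ U_0.\tag{3.1}$$
The second inequality is strict unless $T$ is a transversal.

If $T$ is a transversal, then each position $x$ is used by at most two of its sets, so the first inequality is an equality. In that case we can also choose every $h_{ij}$ to serve the relevant difference. Hence every transversal attains the value $U_0$ in at least one of our instances.

*Clause elements.* For each clause $C$ and each $j\in[t]$, create an element $(C,j)$. An assignment $z\in V_i$ *covers* $(C,j)$ if either $i<j$ and $z$ satisfies $C$, or $i=j$ and $z$ does not satisfy $C$.

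A transversal leaves $(C,j)$ uncovered exactly when $j$ is the first group whose assignment satisfies $C$. It therefore covers $t-1$ of the elements for $C$ if it satisfies $C$, and all $t$ otherwise.

*The instance.* Let $\Omega$ consist of $Mt+1$ disjoint copies of $\mathbb F_q^2$ and the clause elements. Let $A(z)$ consist of $B(z)$ in every copy and the clause elements that $z$ covers. Set
$$U:=(Mt+1)U_0+M(t-1).$$

A satisfying assignment gives a transversal whose union has size $U$ in some instance. Conversely, let $T$ have a union of size at most $U$. Since $(Mt+1)(U_0+1)>U$, equality holds throughout (3.1). So $T$ is a transversal, and it covers at most $M(t-1)$ clause elements. It thus satisfies every clause. The size and time bounds follow from $q=O(s^{1/b})$. □

**Theorem 3.4.** *Under the CNF-SAT hypothesis, Binary Hidden Clusters is not solvable in $f(t)\,\ell^{(1-\varepsilon)t}|I|^{O(1)}$ time for any function $f$ and any $\varepsilon>0$.*

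*Proof.* Assume a running time of $f(t)\ell^{(1-\varepsilon)t}|I|^\alpha$ with $0<\varepsilon<1$. Fix $b:=\lceil4/\varepsilon\rceil$ and an integer $t\ge\max\{8,12\alpha/\varepsilon\}$.

Lemmas 3.3 and 3.2 turn a CNF formula into $N^{O(1)}$ instances with $\ell=O(Ms^{1+2/b})$ and $|I|=O(M^2s^3)$. Up to factors polynomial in $N+M$, constructing and solving them takes time
$$s^4+s^{(1+2/b)(1-\varepsilon)t+3\alpha}\ \le\ 2s^{(1-\varepsilon/4)t}\ =\ O\big(2^{(1-\varepsilon/4)N}\big).$$
This contradicts the hypothesis. □

### 3.3 A Fixed-Parameter Algorithm

Theorem 3.4 still permits a gain that depends on $t$ alone. The usual keep-or-delete branching achieves one.

**Proposition 3.5.** *Zero-Radius Hidden Clusters is solvable in $\binom{\ell+t-1}{t}|I|^{O(1)}$ time.*

*Proof.* Maintain disjoint sets $P$ of protected and $T$ of deleted dimensions, both initially empty, such that
$$|P|+1\le c(S,P)\le\ell\qquad\text{and}\qquad|T|\le t.$$
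Accept if $c(S,[d]\setminus T)\le\ell$. Otherwise, some dimension $y\notin T$ cuts a $P$-class. Branch into adding $y$ to $P$, provided that $c(S,P\cup\{y\})\le\ell$, and adding $y$ to $T$, provided that $|T|<t$.

For a solution $K$, there is always a permitted branch that preserves $P\subseteq K$ and $T\cap K=\emptyset$. So the algorithm is correct. Each path protects at most $\ell-1$ dimensions and deletes at most $t$. Observation 2.1 gives the bound. □

### 3.4 Matching the Clique Exponent

The bound of Proposition 3.5 is symmetric in $\ell-1$ and $t$. We have seen that the exponent $t$ is conditionally optimal. We now show that the exponent $\ell-1$ is not.

Call two dimensions *twins* if they induce the same partition of $S$. Let $\Delta\le d$ be the number of dimensions up to twins. For non-empty $X\subseteq S$, $J\subseteq[d]$ and $j\ge1$, define
$$\operatorname{opt}(X,J,j):=\max\{|K|\ :\ K\subseteq J,\ c(X,K)\le j\}.$$
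Our goal is to compute $\operatorname{opt}(S,[d],\ell)$.

**Definition 3.6.** A set $K$ of dimensions is a *star* on $X$ if every dimension of $K$ that cuts $X$ takes exactly two values on $X$, one of which occurs on only one $K$-class.

Every other set of dimensions can be taken apart cheaply.

**Lemma 3.7.** *Suppose that $K$ is not a star on $X$, and let $\lambda:=c(X,K)$. Then there is a non-empty set $P\subseteq K$ such that*

1. *every dimension of $K$ cuts at most one $P$-class of $X$, and*
2. *every $P$-class of $X$ contains at most $\lambda-\frac32|P|$ of the $K$-classes.*

*Proof.* As $K$ is not a star, some $y\in K$ either takes at least three values on $X$, or takes two values that each occur on at least two $K$-classes. In both cases, each $\{y\}$-class contains at most $\lambda-2$ of the $K$-classes.

Start with $P:=\{y\}$. As long as some dimension of $K$ cuts two different $P$-classes, add it to $P$. Each addition creates at least two more classes. The process thus ends with Property 1 and with $c(X,P)\ge2|P|$.

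If $|P|=1$, then Property 2 holds by the choice of $y$. Let $|P|\ge2$. Every $P$-class contains at least one $K$-class, so no $P$-class contains more than
$$\lambda-(2|P|-1)\le\lambda-\tfrac32|P|$$
of them. □

Property 1 makes the $P$-classes independent of each other. To state this, let $P\subseteq J$, and let $X_1,\dots,X_h$ be the $P$-classes of $X$. Let $J_0$ contain the dimensions of $J$ that cut none of these classes. Let $J_i$ contain those that cut $X_i$ and no other class.

**Lemma 3.8.** *For all positive integers $j_1,\dots,j_h$ with sum at most $j$,*
$$|J_0|+\sum_{i=1}^h\operatorname{opt}(X_i,J_i,j_i)\le\operatorname{opt}(X,J,j).\tag{3.2}$$
*Suppose that $K\supseteq P$ attains $\operatorname{opt}(X,J,j)$ and that each of its dimensions cuts at most one $X_i$. Then the numbers $j_i:=c(X_i,K)$ have sum at most $j$ and give equality in (3.2).*

*Proof.* Let $K_i\subseteq J_i$ attain $\operatorname{opt}(X_i,J_i,j_i)$, and put $K':=J_0\uplus K_1\uplus\dots\uplus K_h$. All dimensions of $K'\setminus K_i$ are constant on $X_i$. Hence $c(X,K')\le\sum_i c(X_i,K_i)\le j$, which proves (3.2).

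For the second claim, $P\subseteq K$ gives $\sum_i c(X_i,K)=c(X,K)\le j$. The set $K$ is contained in $J_0\uplus J_1\uplus\dots\uplus J_h$. Moreover, $c(X_i,K\cap J_i)\le j_i$, so $|K\cap J_i|\le\operatorname{opt}(X_i,J_i,j_i)$. Summing over $i$ yields the reverse inequality. □

It remains to handle stars. This is the only place where clique detection is used.

**Lemma 3.9.** *Let $g\ge3$ and $\gamma\ge2/3$ be constants such that $g$-Clique is solvable in $O(\nu^{\gamma g})$ time. In $(2\Delta+1)^{\gamma j}|I|^{O(1)}$ time, one can compute a number $\operatorname{star}(X,J,j)\le\operatorname{opt}(X,J,j)$ that is at least $|K|$ for every star $K\subseteq J$ on $X$ with $c(X,K)\le j$.*

*Proof.* Let $J_*$ be the set of dimensions in $J$ that are constant on $X$. Call $B\subseteq X$ a *side* if some dimension of $J$ partitions $X$ into exactly the two non-empty sets $B$ and $X\setminus B$. Let $w(B)$ be the number of such dimensions. There are at most $2\Delta$ sides.

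A *packing* is a family of pairwise disjoint sides, and its weight is the sum of their values $w(B)$. It is *admissible* if either

- it does not cover $X$ and has at most $j-1$ members, or
- it covers $X$ and has at least three and at most $j$ members.

Define $\operatorname{star}(X,J,j)$ as $|J_*|$ plus the maximum weight of an admissible packing. The empty packing is always admissible.

*The value is at most the optimum.* An admissible packing, together with the uncovered rest, partitions $X$ into at most $j$ sets. All counted dimensions are constant on each of these sets. No dimension is counted twice, because this would require the inadmissible packing $\{B,X\setminus B\}$.

*The value is at least $|K|$.* Let $K$ be a star with $\lambda\le j$ classes. If $\lambda=1$, take the empty packing. If $\lambda=2$, take one of the two classes. If $\lambda\ge3$, take all $K$-classes that some dimension of $K$ separates from the rest of $X$. This packing has $\lambda$ members if it covers $X$, and at most $\lambda-1$ otherwise. In each case, the packing is admissible and every dimension of $K$ is counted.

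*Computing the value.* A *bundle* is a possibly empty packing with at most $\lceil j/g\rceil$ members. There are at most $(2\Delta+1)^{\lceil j/g\rceil}$ bundles, and every admissible packing splits into $g$ of them.

The *profile* of a packing consists of its number of members, its number of covered points, and its weight. There are at most $(n+1)^2(2d+1)$ profiles. The profile determines whether a packing is admissible.

For every $g$-tuple of profiles with an admissible sum, build a $g$-partite graph. Its $i$-th part consists of the bundles with the $i$-th profile. Two bundles in different parts are adjacent if they cover disjoint sets of points. Each $g$-clique yields a packing with the summed profile, and every admissible packing arises in this way for some tuple.

There are $|I|^{O(1)}$ graphs, each with at most $g(2\Delta+1)^{\lceil j/g\rceil}$ vertices. Since $\gamma g\ge2$, building and solving one of them takes $(2\Delta+1)^{\gamma(j+g)}|I|^{O(1)}$ time. As $g$ is constant and $\Delta\le d$, the claim follows. □

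Now we can prove the main result.

**Theorem 3.10.** *Let $g\ge3$ and $\gamma\ge2/3$ be constants such that $g$-Clique is solvable in $O(\nu^{\gamma g})$ time. Then Zero-Radius Hidden Clusters, over an arbitrary alphabet, is solvable in $\ell^{O(\ell)}d^{\gamma\ell}|I|^{O(1)}$ time. It is also solvable in $\ell^{O(\ell^2)}(t+1)^{\gamma\ell}|I|^{O(1)}$ time.*

*Proof.* We may assume $\ell<n$. Run Algorithm 1 on $(S,[d],\ell)$ and compare the result with $k$.

> **Algorithm 1:** $\operatorname{Solve}(X,J,j)$
>
> 1. Set $v\leftarrow\operatorname{star}(X,J,j)$.
> 2. For each non-empty $P\subseteq J$, up to twins, with $c(X,P)\le j$ and $j':=j-\lceil\frac32|P|\rceil\ge1$:
>    - Compute $X_1,\dots,X_h$ and $J_0,\dots,J_h$ as in Lemma 3.8.
>    - Compute $\operatorname{Solve}(X_i,J_i,x)$ for all $i\in[h]$ and $x\in[j']$.
>    - By dynamic programming over $i$, maximize $|J_0|+\sum_i\operatorname{Solve}(X_i,J_i,j_i)$ subject to $j_i\in[j']$ and $\sum_ij_i\le j$.
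>    - Replace $v$ by this maximum if it is larger.
> 3. Return $v$.

*Correctness.* We show by induction on $j$ that the algorithm returns $\operatorname{opt}(X,J,j)$. By Lemmas 3.9 and 3.8, it never returns more.

Let $K$ be optimal. If $K$ is a star, then Step 1 attains $|K|$. Otherwise, take $P\subseteq K$ from Lemma 3.7. Then $c(X,P)\le j$, and by Property 2 the numbers $j_i=c(X_i,K)$ satisfy $1\le j_i\le j'$. Step 2 thus considers a set with the same classes as $P$, and it considers these numbers. By Property 1 and Lemma 3.8, it attains $|K|$.

*Running time.* Let $E:=2\Delta+1$. Let $R(j)$ be the maximum running time for a third argument of at most $j$. There are at most $E^a$ choices of $P$ with $|P|=a$, and each causes at most $\ell^2$ recursive calls. For some $\pi=|I|^{O(1)}$, we get
$$R(j)\le E^{\gamma j}\pi+\sum_{a\ge1,\ \lceil3a/2\rceil<j}E^a\Big(\pi+\ell^2R\big(j-\lceil3a/2\rceil\big)\Big).$$
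Since $\gamma\ge2/3$, we have $a\le\gamma\lceil3a/2\rceil$.

We claim that $R(j)\le(3\ell^3)^jE^{\gamma j}\pi$. For $j\le2$, the sum is empty and the claim holds. For $j\ge3$, the sum has at most $\ell$ terms, and induction gives
$$R(j)\le\big(1+\ell+\ell^3(3\ell^3)^{j-2}\big)E^{\gamma j}\pi\le(3\ell^3)^jE^{\gamma j}\pi.$$
The total time is thus $\ell^{O(\ell)}\Delta^{\gamma\ell}|I|^{O(1)}$, and $\Delta\le d$ gives the first bound.

For the second bound, observe that the retained dimensions of a solution are constant on each of at most $\ell$ classes. They induce at most $\ell^\ell$ different partitions. We may therefore reject unless $\Delta\le t+\ell^\ell\le(t+1)\ell^\ell$. □

Triangles can be detected by matrix multiplication. Taking $g=3$ and recalling $\omega\ge2$ and Proposition 3.1, we obtain the following.

**Corollary 3.11.** *For every $\varepsilon>0$, Zero-Radius Hidden Clusters is solvable in $\ell^{O(\ell)}d^{(\omega/3+\varepsilon)\ell}|I|^{O(1)}$ time, and in particular in $\ell^{O(\ell)}d^{0.791\ell}|I|^{O(1)}$ time. Under the Clique hypothesis, the coefficient $\omega/3$ is optimal, even for binary data.*

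The connection does not depend on the hypothesis. Let $\gamma_C$ be the infimum of all $\gamma$ for which some $g$-Clique problem with $g\ge3$ is solvable in $O(\nu^{\gamma g})$ time. Let $\gamma_H$ be the infimum of all $\gamma$ for which Zero-Radius Hidden Clusters is solvable in $f(\ell)d^{\gamma\ell}|I|^{O(1)}$ time. Proposition 3.1 and Theorem 3.10 show unconditionally that
$$\gamma_C\le\gamma_H\le\max\{\gamma_C,\,2/3\}.\tag{3.3}$$

## 4 Hidden Cluster Graphs

We turn to the second search tree. On binary data, $\operatorname{dist}_K$ is the Hamming distance for every $p$. The lower bounds below thus hold for all $p$ at once.

### 4.1 Hardness for Every Radius

Fix $r\ge1$. We use a constraint satisfaction problem with domain size $r+1$.

> **Forbidden Selection**
> **Input:** Disjoint blocks $V_1,\dots,V_t$ of size $r+1$, and a family $\mathcal Z$ of subsets of $V:=\bigcup_iV_i$.
> **Question:** Is there a set $T$ with exactly one element from each block that contains no member of $\mathcal Z$?

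**Lemma 4.1.** *Forbidden Selection reduces in polynomial time to Integer $L_p$-Hidden Cluster Graph with binary data, radius $r$ and the same $t$.*

*Proof.* The dimensions are $V$, auxiliary dimensions $a_0,\dots,a_r$, and label dimensions introduced below. A *test* is a pair $(Y,y)$ of a set $Y$ of dimensions and a dimension $y\notin Y$. We create

- for each block $V_i$, the test $(V_i\setminus\{y\},y)$ for one arbitrary $y\in V_i$, and
- for each $Z\in\mathcal Z$, the test $(Z\cup\{a_1,\dots,a_r\},a_0)$.

Each test gets $r+1$ private label dimensions and three points. The point $v$ is 1 exactly on these label dimensions. The other two points are $u:=v+\sum_{z\in Y}e_z$ and $w:=v+e_y$. Then
$$\operatorname{dist}_K(u,v)=|Y\cap K|,\qquad\operatorname{dist}_K(v,w)=|\{y\}\cap K|\le r,$$
and $\operatorname{dist}_K(u,w)$ is the sum of these two numbers. The three points therefore induce a $P_3$ exactly when $y\in K$ and $|Y\cap K|=r$. In this case, we say that the test *fails*.

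The test for $V_i$ fails exactly when $V_i\subseteq K$. If all auxiliary dimensions are retained, then the test for $Z$ fails exactly when $Z\cap K=\emptyset$.

Suppose that deleting a set $T$ of at most $t$ dimensions yields a disjoint union of cliques. Then no test fails. So $T$ meets all $t$ blocks and consists of exactly one element from each. All auxiliary dimensions are retained, so $T$ contains no member of $\mathcal Z$.

Conversely, delete a solution $T$ of Forbidden Selection. No test fails. All labels are retained, so points of different tests are non-adjacent. Hence $G_K$ has no induced $P_3$. □

To encode wide clauses with few forbidden sets, we use the following known lemma. We include its short proof.

**Lemma 4.2** ([Sch05, CIP06]). *Given a CNF formula with $N$ variables and $M$ clauses, and an integer $w\ge1$, one can list at most $(M+1)^{N/w}$ formulas, in polynomial time each, such that the input is satisfiable if and only if one of them is. Each listed formula has at most $N$ variables and at most $M$ clauses, all of width at most $w$.*

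*Proof.* While some clause has more than $w$ literals, select $w$ of them and branch. On the left, replace the clause by the disjunction of the selected literals. On the right, set them all to false and simplify. A path has at most $M$ left edges and at most $x:=\lfloor N/w\rfloor$ right edges. By Observation 2.1, there are at most $\binom{M+x}{x}\le(M+1)^x$ leaves. □

**Theorem 4.3.** *Fix integers $r,p\ge1$ and a real $0<\varepsilon<r$. Under the CNF-SAT hypothesis, Integer $L_p$-Hidden Cluster Graph with radius $r$ is not solvable in $(r+1-\varepsilon)^t|I|^{O(1)}$ time, even for binary data.*

*Proof.* Assume that such an algorithm exists. Choose a constant $L$ so large that $\lambda:=\lfloor L\log(r+1)\rfloor$ satisfies
$$\rho:=\frac{L\log(r+1-\varepsilon)}{\lambda}<1.$$
Let $\delta:=(1-\rho)/2$. Given a CNF formula with $M\ge1$ clauses, apply Lemma 4.2 with $w:=\lceil\delta^{-1}\log(M+1)\rceil$. This yields at most $2^{\delta N}$ formulas of width at most $w$. Consider one of them.

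Split the variables into $\lceil N/\lambda\rceil$ groups of size at most $\lambda$, and create $L$ blocks for each group. There are $(r+1)^L\ge2^\lambda$ ways to select one element from each block of a group. Fix a surjection from these selections onto the assignments of the group.

Each clause involves at most $w$ groups. Forbid every joint selection for these groups that falsifies the clause. This takes at most $M(r+1)^{Lw}=(M+1)^{O(1)}$ forbidden sets. The resulting Forbidden Selection instance is equivalent to the formula and has $t=L\lceil N/\lambda\rceil$.

By Lemma 4.1, we can solve it in $2^{\rho N}(N+M)^{O(1)}$ time. The total time is $2^{(1-\delta)N}(N+M)^{O(1)}$, a contradiction. □

**Corollary 4.4.** *For all fixed $r,p\ge1$, Integer $L_p$-Hidden Cluster Graph has no polynomial kernel with respect to $t$, even for binary data, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

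*Proof.* Given a CNF formula, use one block per variable. Two of its elements represent the truth values, and the others are forbidden as singletons. For each clause, forbid its set of falsifying values. Lemma 4.1 yields an equivalent instance with $t=N$. A polynomial kernel would thus compress CNF-SAT to $N^{O(1)}$ bits. This implies $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ [FS11]. □

### 4.2 A Fixed-Parameter Algorithm

The search tree of [Fro12] branches over all dimensions in which the endpoints of an induced $P_3$ differ. It suffices to branch over $r+1$ of them.

**Theorem 4.5.** *Integer $L_p$-Hidden Cluster Graph is solvable with $O((r+1)^t(n^2d+n^3))$ arithmetic operations.*

*Proof.* Start with $K=[d]$, and accept if $G_K$ has no induced $P_3$. Otherwise, find one with middle point $v$ and endpoints $u,w$ in $O(n^2d+n^3)$ operations.

We have $\operatorname{dist}_K(u,w)\ge r+1$, and every non-zero summand of this distance is at least one. So we can select $Y\subseteq K$ with $|Y|\le r+1$ and $\operatorname{dist}_Y(u,w)\ge r+1$.

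Whenever $Y\subseteq K'\subseteq K$, the graph $G_{K'}$ contains the edges $uv$ and $vw$ but not $uw$. Every solution inside $K$ thus omits a dimension of $Y$. Branching over $Y$ to depth $t$ gives a tree with $O((r+1)^t)$ nodes. □

The proof does not use the triangle inequality, a point raised in [Fro12, Chapter 5]. It applies to every distance that is a sum of non-negative integer contributions of the single dimensions.

## 5 Conclusion

For Hidden Clusters with radius zero, we determined the leading coefficient of the exponent for each of the two parameters. It is $\omega/3$ for the number of clusters under the Clique hypothesis, and $1$ for the number of deletions under the CNF-SAT hypothesis. For Hidden Cluster Graph on integer data, the optimal base in the number of deletions is $r+1$ under the CNF-SAT hypothesis.

**Future Work.** Our lower bounds for Binary Hidden Clusters keep one of $\ell$ and $t$ constant. They say nothing about the case $\ell=t$, where Proposition 3.5 gives $4^t|I|^{O(1)}$ time. It is also open whether the constant $2/3$ in (3.3) can be lowered. A smaller constant would make the optimality of our algorithm equivalent to the Clique hypothesis even if $\omega=2$.
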